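# Entropy ℓ-Diversity: How Small Can the Blocks Be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A table can be partitioned into entropy ℓ-diverse blocks exactly when its sensitive attribute has entropy at least log ℓ. This does not say how fine the partition can be. A k-anonymous block of 2k tuples can always be split, but an entropy ℓ-diverse block can be arbitrarily large and still unsplittable. We determine how the necessary block size grows as the *slack* δ, the excess of the table's entropy over log ℓ, tends to zero.

Fix ℓ > 1, let there be m sensitive values, and forbid suppression. If tuples may be grouped freely, the worst-case size of the largest block is Θ((m + log(1/δ))/δ) for integer ℓ and Θ(m/δ) for non-integer ℓ, provided that m ≥ ℓ + 1 and δ ≤ c/log m for a constant c = c(ℓ). Typical tables do quadratically better. For fixed m ≥ 3 with m > ℓ, and near all but an arbitrarily small fraction of the distributions of entropy log ℓ, the optimal block size is Θ(δ^(−1/2)). Finally, suppose that blocks must be intervals of a long table whose sensitive values are i.i.d. from a distribution near a fixed positive, non-uniform one of entropy log ℓ. Then the optimal average block size is δ^(−1+o(1)), while the optimal discernibility per tuple is Θ(δ^(−2)).

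## 1. Introduction

A publisher who anonymizes microdata partitions the tuples into blocks and hides which member of a block has which sensitive value. *Entropy ℓ-diversity*, proposed by Øhrn and Ohno-Machado [13] and developed by Machanavajjhala et al. [11], requires the sensitive values in each block to have entropy at least $\log\ell$. Merging blocks preserves this property [11]. Hence a table has an ℓ-diverse partition if and only if the whole table is ℓ-diverse.

The partition that this argument provides has a single block, and is useless. Two of the utility metrics in [11], average block size and discernibility, reward small blocks. The experiments there show utility falling as ℓ approaches 10.57, the diversity of the whole Adult table. How much of this loss does the criterion itself force? To answer, we must study splitting, the converse of merging.

**An Example.** A clinic has 97 patients. Of these, 63 have a viral infection, 33 have heart disease and one has cancer. The entropy is $0.6942\ldots>\log 2=0.6931\ldots$, so the table is 2-diverse. Suppose that we split it into 2-diverse blocks. A block without the cancer patient must contain equally many patients with the other two conditions. Remove one such pair and merge everything else. The histogram $(62,32,1)$ would then be 2-diverse, but its entropy is $0.6929\ldots$. So all 97 patients must stay in one block. For 2-anonymity, blocks of three would have been enough.

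### 1.1. Contributions and Paper Outline

The table in the example has very little entropy to spare. We call the excess of a table's entropy over $\log\ell$ its *slack* $\delta$, and show that the slack governs the block size. Figure 1 summarizes the results for fixed $m$ and $\ell$.

| Setting | Average block size | Discernibility per tuple |
|---|---|---|
| Worst table, integer $\ell\le m-1$ | $O(1/\delta)$, tight for $\ell\ge8$ | $\Theta(\delta^{-1}\log(1/\delta))$ |
| Worst table, non-integer $\ell\le m-1$ | $O(1/\delta)$ | $\Theta(1/\delta)$ |
| Typical table, $m\ge3$ | $\Theta(\delta^{-1/2})$ | $\Theta(\delta^{-1/2})$ |
| Long i.i.d. table, interval blocks | $\delta^{-1+o(1)}$ | $\Theta(\delta^{-2})$ |

**Figure 1. Optimal block sizes as δ → 0.** The first three rows allow free grouping. The last two rows are made precise in Theorems 4.1 and 5.1.

After fixing notation (Section 2), we treat the worst case, including its dependence on $m$ (Section 3). The customary integer values of ℓ turn out to cost an extra logarithm. We then show that block size is controlled by a lattice attached to the table, which gives the exponent $1/2$ for typical tables, whatever $m\ge3$ and $\ell$ are (Section 4). For interval blocks, the cut points form an increasing subsequence of a random walk, and the two utility metrics grow at different rates (Section 5). Section 6 discusses related work and Section 7 concludes.

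## 2. Model and Notation

**Basic Notation.** Logarithms are natural, and $\ell>1$ is a real number. There is one sensitive attribute, with a domain of $m$ values. We identify a table or block with its histogram $y\in\mathbb N^m$, and zero counts are allowed. For any real vector let $\sigma(y)=\sum_i y_i$. For nonnegative $y\ne0$ let $\hat y=y/\sigma(y)$, and put

$$F(y)=\sigma(y)\bigl(H(\hat y)-\log\ell\bigr)=\sigma(y)\log\sigma(y)-\sum_i y_i\log y_i-\sigma(y)\log\ell ,$$

with $F(0)=0$. A nonempty block is *diverse* if $F(y)\ge0$. The whole table is $x$. It has $n=\sigma(x)$ tuples, distribution $q=\hat x$ and slack $H(q)-\log\ell$. Unmarked norms are maximum norms. The constants $c$ and $C$ may change from line to line.

**Definition 2.1 (Block sizes).** Consider all partitions of $x$ into diverse blocks, with sizes $n_1,\dots,n_k$. Let $A(x)$, $D(x)$ and $B(x)$ be the respective minima of

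$$n/k,\qquad \frac1n\sum_j n_j^2,\qquad \max_j n_j .$$

These are the best average size, the best discernibility [2] per tuple, and the best maximum size. We have $A\le D\le B$. Free grouping is what bucketization [15] permits, and lower bounds for it apply to every generalization scheme without suppression.

**The Slack as a Budget.** For a distribution $p$ and a vector $y$ supported within the support of $p$, define the linear form $L_p(y)=\sum_i y_i\log\frac1{\ell p_i}$. For nonnegative $y\neq0$, expanding the Kullback–Leibler divergence gives

$$F(y)=L_p(y)-\sigma(y)\,\mathrm{KL}(\hat y\|p).\tag{1}$$

**Lemma 2.1 (Budget).** *If a table of slack $\delta$ is partitioned into diverse blocks $y^1,\dots,y^k$, then*

$$0\le\sigma(y^j)\,\mathrm{KL}(\hat y^j\|q)\le L_q(y^j)\quad\text{for all } j,\qquad\text{and}\qquad \sum_jL_q(y^j)=n\delta .$$

*Proof.* Use (1), linearity, and $L_q(x)=F(x)=n\delta$. □

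We also use the standard inequalities $\frac12\|u-p\|_1^2\le\mathrm{KL}(u\|p)\le\sum_i(u_i-p_i)^2/p_i$, the first of which is Pinsker's.

## 3. The Worst Case

**Theorem 3.1 (Worst-case block size).** *Let $W=(m+\log(1/\delta))/\delta$ if $\ell$ is an integer, and $W=m/\delta$ otherwise. There are $c,C>0$, depending only on $\ell$, such that:*

1. *For $0<\delta\le1$, every table of slack at least $\delta$ has $B\le CW$.*
2. *For $m\ge\ell+1$ and $0<\delta\le c/\log m$, some table of slack in $[\delta,2\delta]$ has $D\ge cW$.*

### 3.1. Dealing Tuples into Blocks

To form $k$ blocks, we would like each to equal $\mu=x/k$. The next lemma bounds the cost of rounding $\mu$, even when some values are very rare.

**Lemma 3.1 (Rounding).** *Let $\mu\ge0$ have $\sigma(\mu)=Q\ge\ell$, and let $w_i=\log\frac{Q}{\ell\max(\mu_i,1)}$. Let $y=\mu+e\in\mathbb N^m$ satisfy $y_i\in\{0,1\}$ whenever $\mu_i<1$, and $e_i^2\le\mu_i$ whenever $\mu_i\ge1$. Then*

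$$F(y)\ge F(\mu)+w\cdot e-m .$$

*Proof.* By convexity, $\sigma(y)\log\sigma(y)\ge Q\log Q+(1+\log Q)\sigma(e)$. We claim that for each $i$,

$$y_i\log y_i\le\mu_i\log\mu_i+\bigl(1+\log\max(\mu_i,1)\bigr)e_i+1 .$$

If $\mu_i\ge1$, this follows from $y_i\log(y_i/\mu_i)\le y_ie_i/\mu_i=e_i+e_i^2/\mu_i$. If $\mu_i<1$, the left side is $0$ and the right side is $(\mu_i\log\mu_i-\mu_i+1)+y_i\ge0$. Substituting these inequalities into the definition of $F$ proves the lemma. □

Note that $-\log\ell\le w_i\le\log(Q/\ell)$.

*Proof of Theorem 3.1, part 1.* Positive slack implies $m>\ell$. Given a target size $Q_0\ge\ell$, we use a single block if $n<Q_0$. Otherwise we put $k=\lfloor n/Q_0\rfloor$ and $\mu=x/k$, so that $Q=n/k\in[Q_0,2Q_0)$ and $F(\mu)\ge Q\delta$.

**Arbitrary ℓ.** Order the values so that $x_1\ge\dots\ge x_m$. List the tuples in this order and deal them cyclically to $k$ blocks. Any run of $N$ consecutive tuples gives each block $\lfloor N/k\rfloor$ or $\lceil N/k\rceil$ of them. Thus each block $y=\mu+e$ has $|\sum_{i\in I}e_i|<1$ for every interval $I$ of indices. In particular Lemma 3.1 applies. Since $w$ is nondecreasing,

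$$w\cdot e=\int_0^{\log(Q/\ell)}\sum_{i:\,w_i>t}e_i\,dt-\int_0^{\log\ell}\sum_{i:\,w_i<-t}e_i\,dt\ \ge\ -\log Q .$$

So all blocks are diverse as soon as

$$Q\delta\ge m+\log Q.\tag{2}$$

As $\log Q\le\log(2/\delta)+Q\delta/2$, the choice $Q_0=2(m+\log(2/\delta))/\delta$ ensures (2). Hence

$$B\le1+4\bigl(m+\log(2/\delta)\bigr)/\delta.\tag{3}$$

**Non-integer ℓ.** By (3), we may assume that $m<\log(1/\delta)$ and that $\delta$ is small in terms of $\ell$. Choose $\gamma\in(0,1)$ so that $J=[\ell(1-\gamma)e^{-\gamma},\,\ell e^\gamma]$ contains no integer. Some value, which we relabel as value 1, satisfies

$$q_1\ge\gamma/m\quad\text{and}\quad|\log(\ell q_1)|\ge\gamma .$$

Otherwise the frequencies that are at least $\gamma/m$ would all lie between $e^{-\gamma}/\ell$ and $e^{\gamma}/\ell$. Their sum lies in $[1-\gamma,1]$, so their number would lie in $J$.

We use value 1 to cancel the term $w\cdot e$. Take $Q_0=(2+\log(\ell/\gamma))m/\delta$. Then $\mu_1\ge\gamma/\delta\ge1$, so $w_1=-\log(\ell q_1)$ and $\gamma\le|w_1|\le\log(\ell m/\gamma)$.

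For $j=0,\dots,k$, define $z^j\in\mathbb Z^m$ as follows. Put $z^j_i=\lfloor j\mu_i\rfloor$ for $i\ne1$, and let $z^j_1$ be an integer nearest to the real solution of $w\cdot(z^j-j\mu)=0$. Then $z^0=0$ and $z^k=x$. Each difference $y=z^j-z^{j-1}=\mu+e$ has $y_i\in\{\lfloor\mu_i\rfloor,\lceil\mu_i\rceil\}$ for $i\ne1$, and

$$|w\cdot e|\le|w_1|,\qquad |e_1|\le1+\frac{2m\log Q}{\gamma}=O\bigl(\log^2(1/\delta)\bigr).$$

For small $\delta$ we get $e_1^2\le\mu_1$, and so $y_1\ge0$. Lemma 3.1 gives

$$F(y)\ge Q\delta-\log(\ell m/\gamma)-m\ge0 .$$

These blocks sum to $x$, and each has size at most $Q+m+\mu_1\le3Q$. □

Condition (2) is easy to use. The Adult table of [11] has $n=45{,}222$, $m=14$ and slack above $0.054$ for $\ell=10$. These figures alone guarantee a partition into 120 diverse blocks of at most 377 tuples.

### 3.2. Tables with Rare Values

*Proof of Theorem 3.1, part 2.* Suppose that a value has frequency $\rho$, and that the blocks containing it hold at least $n/2$ tuples. There are at most $\rho n$ such blocks, so by Cauchy–Schwarz

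$$\frac1n\sum_jn_j^2\ge\frac1{4\rho}.\tag{4}$$

We build two tables. Each has $r$ *rare* values of frequency $\theta/r$, where $\theta$ is rational. The remaining mass is spread over $\lceil\ell\rceil$ *common* values according to a distribution $u$. With $h$ the binary entropy function,

$$H(q)=(1-\theta)H(u)+h(\theta)+\theta\log r .$$

In both constructions, for $c$ small enough, $H(q)<\log\ell$ when $u$ is a point mass and $H(q)\ge\log\ell+2\delta$ when $u$ is uniform. So we can choose a rational $u$ that makes the slack lie in $[\delta,2\delta]$. We let $x$ be an integer multiple of $q$.

**Many rare values.** Take $r=m-\lceil\ell\rceil\ge m/(\lceil\ell\rceil+1)$ and $\theta\in[5\delta,6\delta]$. The two entropy claims hold because $\theta\log r\le6c$ and $h(\theta)-\theta\log\ell\ge\theta\log\frac1{\theta\ell}\ge2\delta$. Every block satisfies

$$\mathrm{KL}(\hat y\|q)\ge-\log\sum_{i:\,y_i>0}q_i\ge\sum_{i:\,y_i=0}q_i .$$

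Let $N_i$ count the tuples in blocks that lack the rare value $i$. Lemma 2.1 gives $(\theta/r)\sum_iN_i\le2\delta n$, so some $N_i$ is below $n/2$. By (4), $D\ge r/(24\delta)$.

**One rare value, integer ℓ.** Take $r=1$ and $\theta=(20+o(1))\,\ell\delta/\log(1/\delta)$, so that $h(\theta)-\theta\log\ell=(20+o(1))\ell\delta$ as $\delta\to0$. Let $u_0$ be uniform on the $\ell$ common values. The slack equals

$$h(\theta)-\theta\log\ell-(1-\theta)\mathrm{KL}(u\|u_0)$$

and is at most $2\delta$. Hence, for small $\delta$,

$$16\ell\delta\le\mathrm{KL}(u\|u_0)\le\ell\|u-u_0\|_1^2\le2\ell\,\mathrm{KL}(u_0\|u)\le2\ell\,\mathrm{KL}(u_0\|q).$$

A diverse block without the rare value has at most $\ell$ distinct values, so its distribution is exactly $u_0$. By Lemma 2.1, such blocks hold at most $n/4$ tuples. Now (4) gives $D\ge1/(4\theta)=\Omega(\delta^{-1}\log(1/\delta))$.

The first table settles non-integer $\ell$. For integer $\ell$, take whichever of the two gives the larger bound. □

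### 3.3. The Average Block Size

The average is easier to keep small, because it tolerates one huge block. It can nevertheless be of order $1/\delta$, even when no value is rare.

**Theorem 3.2 (Worst-case average).** *Every table of slack $\delta\in(0,1]$ has $A\le C/\delta$, where $C$ depends on $m$ and $\ell$. If $\ell\ge8$ is an integer and $m\ge\ell+1$, there are unsplittable diverse tables with $n\to\infty$ and $n\delta\to\log\frac{1+\sqrt3}2$. For these tables $A=n=\Theta(1/\delta)$.*

*Proof.* Let $r=\lceil\ell\rceil$, and let $b$ be the block with one tuple of each of the $r$ most frequent values. This block is diverse. Fewer than $r$ values cannot reach entropy $\log\ell$, so by compactness those $r$ frequencies are at least some $\beta(m,\ell)>0$.

Put $j=\lfloor c\delta n\rfloor$ with $c\le\beta/2$. At a point $z$ between $x-jb$ and $x$, the derivative of $F$ in direction $b$ is

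$$\sum_{i:\,b_i=1}\log\frac{\sigma(z)}{\ell z_i}\le r\log(2/\beta).$$

So $F(x-jb)\ge n\delta-jr\log(2/\beta)\ge0$ for small $c$. This gives $j+1>c\delta n$ diverse blocks.

For the second claim, use $\ell+1$ values. Let

$$a=(3,2,2,2,2,-1,-1,-1,-1,0,\dots,0)$$

with $\ell-8$ zeros, and let $\xi=\sqrt3-1$. The identity

$$t^3+4t^2+4/t-8=(t^2+2t-2)^2/t$$

shows that the left side has a double root at $\xi$. Thus $p_i=\xi^{a_i}/\ell$ defines a distribution with $a\cdot p=0$. Equation (1) becomes

$$F(y)=(a\cdot y)\log(1/\xi)-\sigma(y)\mathrm{KL}(\hat y\|p).$$

Since $p$ is irrational, the divergence is positive for every block. So every diverse block has $a\cdot y\ge1$, and a diverse table with $a\cdot x=1$ cannot be split.

To get such a table, round a large multiple of $p$ to integers. Then change a coordinate with $a_i=-1$ by $O(1)$ so that $a\cdot x=1$. Now $x=np+O(1)$, so $n\,\mathrm{KL}(q\|p)=O(1/n)$ and $n\delta=F(x)\to\log(1/\xi)$. □

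## 4. Typical Tables

The tables above rely on rare values or on an algebraic coincidence. In this section we show that most tables can be split much further.

Fix $m\ge3$, $1<\ell<m$ and $K\ge1$. Let $M$ be the set of positive distributions of entropy exactly $\log\ell$. The only critical point of $H$ is the uniform distribution, so $M$ is an analytic manifold of dimension $m-2$. It lies in the boundary of a bounded convex set, so its surface measure is finite. We normalize this measure to 1.

Call a table *$(p,\delta)$-near* if its slack lies in $[\delta,2\delta]$ and $\|q-p\|\le K\delta$. Away from the boundary of the simplex, a small slack is comparable to the distance from $M$. So for large $K$, nearness just attaches a table to a nearby point of $M$.

**Theorem 4.1 (Typical block size).**

1. *For every $\eta>0$ there are $C,\delta_0>0$ with the following property. For each $\delta\le\delta_0$, and all $p\in M$ outside a set of measure at most $\eta$, every $(p,\delta)$-near table satisfies*
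$$C^{-1}\delta^{-1/2}\le A\le D\le B\le C\delta^{-1/2}.$$
2. *For almost every $p\in M$ there is $b>0$ such that, for all small $\delta$, every $(p,\delta)$-near table satisfies*
$$\delta^{-1/2}\bigl(\log\tfrac1\delta\bigr)^{-b}\le A\le D\le B\le\delta^{-1/2}\bigl(\log\tfrac1\delta\bigr)^{b}.$$

The exponent comes from a volume count. Near $q$, the diverse distributions within the budget of Lemma 2.1 form a cap of depth $\delta$ and width $\sqrt\delta$. Blocks of size about $Q$ over this cap fill a region with sides

$$Q\times(Q\sqrt\delta)\times\dots\times(Q\sqrt\delta)\times Q\delta ,$$

whose volume is $(Q\sqrt\delta)^m$. We expect it to contain integer points once $Q\approx\delta^{-1/2}$. The proof must also assemble the entire table from such points, with nothing left over.

### 4.1. The Lattice of a Table

For a positive distribution $p$, put $v_i(p)=-\log p_i-H(p)$, so that $v(p)\cdot p=0$. Define the linear map

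$$G_{p,\delta}\,y=\Bigl(\sqrt\delta\,\sigma(y),\ \ y_2-p_2\sigma(y),\ \dots,\ y_{m-1}-p_{m-1}\sigma(y),\ \ v(p)\cdot y/\sqrt\delta\Bigr).$$

Let $\mathbf e_i$ be the unit vectors. The basis $p,\mathbf e_2-\mathbf e_1,\dots,\mathbf e_m-\mathbf e_1$ has determinant $\pm1$, and evaluating on it gives $|\det G_{p,\delta}|=|\log(p_1/p_m)|$.

When $p_1\ne p_m$, let $\lambda_1(p,\delta)\le\dots\le\lambda_m(p,\delta)$ be the successive minima of the lattice $G_{p,\delta}\mathbb Z^m$. Thus $\lambda_i$ is the least radius within which the lattice has $i$ linearly independent vectors.

**Theorem 4.2.** *Let $\mathcal P$ be a compact set of positive distributions with $p_1\ne p_m$. There is $C=C(\mathcal P)$ such that every table with $q\in\mathcal P$ and slack $\delta\in(0,1]$ satisfies*

$$\frac{\lambda_1(q,\delta)}{3\sqrt\delta}\le A\le B\le\frac{C\lambda_m(q,\delta)}{\sqrt\delta}.$$

*Proof.* Write $G=G_{q,\delta}$ and $v=v(q)$. Note that $L_q(y)=v\cdot y+\delta\sigma(y)$.

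**Lower bound.** Take a partition with average block size $A$. By Lemma 2.1, the quantity $\sigma(y)+L_q(y)/\delta$ has average $2A$ over its blocks. So some block $y$ has $\sigma(y)\le2A$ and $0\le L_q(y)\le2A\delta$. It follows that $|v\cdot y|\le2A\delta$. Pinsker's inequality and Lemma 2.1 give

$$\|y-\sigma(y)q\|_1^2\le2\sigma(y)L_q(y)\le8A^2\delta .$$

Therefore $\lambda_1\le\|Gy\|\le3A\sqrt\delta$.

**Upper bound.** Let $R=m\lambda_m$. By rounding coefficients with respect to $m$ independent lattice vectors of norm at most $\lambda_m$, every point of $\mathbb R^m$ is within $R/2$ of the lattice.

Let $Q_0=C_1R/\sqrt\delta$, where $C_1\ge4$ is chosen below. If $n<Q_0$, use one block. Otherwise let $k=\lfloor n/Q_0\rfloor$ and $Q=n/k\in[Q_0,2Q_0)$. Choose integer vectors $z^0=0,z^1,\dots,z^k=x$ with

$$\|G(z^j-jx/k)\|\le R/2 .$$

We show that each difference $y=z^j-z^{j-1}$ is a diverse block.

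Write $y=Qq+e$, so that $\|Ge\|\le R\le Q\sqrt\delta/C_1$. The first and last coordinates of $Ge$ give

$$|\sigma(e)|\le Q/C_1,\qquad|v\cdot e|\le Q\delta/C_1 .$$

In particular $s=\sigma(y)$ lies in $[Q/2,2Q]$.

Put $e'=e-\sigma(e)q=y-sq$. The first coordinate of $G_{q,1}e'$ vanishes, and the others are at most $R$ in absolute value. The inverse of $G_{q,1}$ is bounded on $\mathcal P$, so $\|e'\|\le C_2Q\sqrt\delta/C_1$ with $C_2=C_2(\mathcal P)$.

Let $\beta>0$ be the smallest coordinate occurring in $\mathcal P$. For $C_1$ large we get $\|e'\|\le s\beta$, so $y\ge0$. Increasing $C_1$ if necessary, we also get

$$s\,\mathrm{KL}(\hat y\|q)\le\sum_i\frac{(e'_i)^2}{sq_i}\le\frac{2mC_2^2}{C_1^2\beta}\,Q\delta\le\frac{Q\delta}4\le v\cdot e+\delta s=L_q(y).$$

By (1), $y$ is diverse. The $k$ blocks sum to $x$, and each has size less than $4Q_0$. □

The upper bound is constructive. It needs only $m$ short independent lattice vectors, which basis reduction [10] supplies up to a factor depending on $m$.

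### 4.2. Most Lattices Are Balanced

It remains to show that $\lambda_1$ is rarely small. The proof of the following lemma is in Appendix A.

**Lemma 4.1.** *Let $p^0\in M$, with the values labelled so that $p^0_1\ne p^0_m$. There are a neighborhood $U$ of $p^0$ in $M$ and constants $C,\alpha>0$ such that, for all $\delta\in(0,1]$ and $\varepsilon>0$, the set $\{p\in U:\lambda_1(p,\delta)<\varepsilon\}$ has measure at most $C\varepsilon^\alpha$.*

*Proof of Theorem 4.1.* No point of $M$ is uniform, so Lemma 4.1 applies at every point after relabelling. Shrink $U$ so that it lies in the interior of a compact set $\mathcal P$ as in Theorem 4.2, at positive distance from the boundary of $\mathcal P$.

Let $p\in U$, and let $x$ be $(p,\delta)$-near with slack $\delta'$. For small $\delta$ we have $q\in\mathcal P$. The entries of $G_{q,1}-G_{p,1}$ are $O(\delta)$, and $\|y\|\le C\delta^{-1/2}\|G_{p,\delta}y\|$ for all $y$. Hence

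$$\|(G_{q,\delta}-G_{p,\delta})y\|\le C\sqrt\delta\,\|y\|\le C\|G_{p,\delta}y\|.$$

The same holds with $p$ and $q$ exchanged. Replacing $\delta$ by $\delta'$ changes norms by a factor of at most $\sqrt2$. So $\lambda_i(q,\delta')$ and $\lambda_i(p,\delta)$ agree up to constant factors.

Minkowski's second theorem gives $\lambda_1^{m-1}\lambda_m\le|\det G_{p,\delta}|\le C$. By Theorem 4.2,

$$\lambda_1(p,\delta)\ge\varepsilon\quad\Longrightarrow\quad c\,\varepsilon\,\delta^{-1/2}\le A\le B\le C\varepsilon^{1-m}\delta^{-1/2}.\tag{5}$$

For part 1, cover a compact subset of $M$ of measure at least $1-\eta/2$ by finitely many sets $U$. Choose $\varepsilon$ so that their exceptional sets have total measure at most $\eta/2$, and apply (5).

For part 2, apply Lemma 4.1 with $\delta=2^{-j}$ and $\varepsilon=j^{-2/\alpha}$. By the Borel–Cantelli lemma, almost every $p\in U$ has $\lambda_1(p,\delta)\ge c(\log\frac1\delta)^{-2/\alpha}$ for all small $\delta$. Apply (5), and cover $M$ by countably many sets $U$. □

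## 5. Generalization to Intervals

An ordered quasi-identifier is usually generalized to intervals. We analyze this restriction in the setting of the introductory calculation in [11], where the sensitive attribute is independent of the quasi-identifier.

Let the quasi-identifier take distinct values on the $n$ tuples. In the order of these values, the sensitive values are i.i.d. with distribution $p$. Define $A_{\rm int}$ and $D_{\rm int}$ as in Definition 2.1, but allow only intervals as blocks. The cut points may depend on all the data.

**Theorem 5.1 (Interval blocks).** *Fix $1<\ell<m$, a positive distribution $p^0$ of entropy $\log\ell$, and $K,\varepsilon>0$. There are $C,\delta_0>0$ with the following property. If $H(p)=\log\ell+\delta$ with $0<\delta\le\delta_0$, and $\|p-p^0\|\le K\delta$, then with probability tending to 1 as $n\to\infty$,*

$$\delta^{-1+\varepsilon}\le A_{\rm int}\le C\delta^{-1}\log(1/\delta),\qquad C^{-1}\delta^{-2}\le D_{\rm int}\le C\delta^{-2}.$$

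We use the following consequence of a theorem of Angel, Balka and Peres [1, Theorem 1].

**Fact 5.1.** *Fix a random walk with bounded i.i.d. steps of mean zero and positive variance, and fix $\varepsilon>0$. Let $\Lambda_T$ be the length of the longest nondecreasing subsequence of its first $T$ positions. Then $\Pr(\Lambda_T>T^{1/2+\varepsilon})\le T^{-2}$ for all large $T$.*

*Proof of Theorem 5.1.* Let $Y_t$ be the histogram of the first $t$ tuples, and let $T=\lceil\delta^{-2}\rceil$.

**Upper bounds.** Entropy is Lipschitz near $p^0$, so Hoeffding's inequality gives

$$\Pr\bigl(F(Y_t)<0\bigr)\le2m\,e^{-c\delta^2t}.\tag{6}$$

Scan the table from the left. Extend the current block by a fixed number of tuples at a time, and close it as soon as it is diverse. The block lengths are i.i.d. copies of a stopping time $\tau$, which has exponential tails by (6).

Keep only the cuts up to position $n-n^{1/3}$, and make the rest of the table one block. With probability tending to 1, this block has at most $2n^{1/3}$ tuples. It is also diverse, by (6) summed over all suffixes of length at least $n^{1/3}$. By the law of large numbers, the average block size tends to $\mathbb E\tau$, and the discernibility per tuple tends to $\mathbb E\tau^2/\mathbb E\tau$.

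If we extend by $T$ tuples at a time, then $\tau\ge T$, and (6) gives $\mathbb E\tau^2\le CT^2$. This proves the upper bound on $D_{\rm int}$.

Now extend by one tuple at a time. Put $Z_t=t\,\mathrm{KL}(\hat Y_t\|p)$. Wald's identity and (1) give

$$\delta\,\mathbb E\tau=\mathbb E L_p(Y_\tau)=\mathbb EF(Y_\tau)+\mathbb EZ_\tau .$$

Adding the $t$-th tuple raises $F$ by at most $1+\log t$, so $F(Y_\tau)\le1+\log\tau$.

There are at most $(t+1)^m$ histograms $y$ of size $t$, and each has probability at most $e^{-t\,\mathrm{KL}(\hat y\|p)}$ [5]. So $\mathbb Ee^{Z_t}\le(t+1)^m$, and

$$\mathbb E\bigl[e^{Z_\tau}(\tau+1)^{-m-2}\bigr]\le\sum_{t\ge1}(t+1)^{-2}<1 .$$

Jensen's inequality gives $\mathbb EZ_\tau\le(m+2)\,\mathbb E\log(\tau+1)$. Altogether,

$$\delta\,\mathbb E\tau\le1+(m+3)\log(1+\mathbb E\tau),$$

which implies $\mathbb E\tau\le C\delta^{-1}\log(1/\delta)$.

**Lower bounds.** Consider the walk $S_t=L_{p^0}(Y_t)$. By (1), it is nondecreasing along the cut points of every partition into diverse intervals. Under $p^0$ its steps have mean zero. Their variance is positive because $p^0$ is not uniform.

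On a window of at most $3T$ tuples, the likelihood ratio between $p$ and $p^0$ has second moment at most $(1+O(\delta^2))^{3T}=O(1)$, in either direction. So every nonnegative function $Z$ of such a window satisfies

$$\mathbb E_pZ\le C(\mathbb E_{p^0}Z^2)^{1/2},\qquad\mathbb E_{p^0}Z\le C(\mathbb E_pZ^2)^{1/2}.\tag{7}$$

Fact 5.1 with $\varepsilon/4$ in place of $\varepsilon$, together with $\Lambda_T\le T$ and (7), gives $\mathbb E_p\Lambda_T\le CT^{1/2+\varepsilon/4}$. Divide the table into windows of length $T$. The number of cuts in each window is at most an independent copy of $\Lambda_T$. By the law of large numbers,

$$A_{\rm int}\ge cT^{1/2-\varepsilon/4}\ge\delta^{-1+\varepsilon}$$

for small $\delta$, with probability tending to 1.

Finally, use windows of length $3T$. Call a window *falling* if, with time measured from its start,

$$\max_{2T\le t\le3T}S_t<\min_{0\le t\le T}S_t .$$

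By Donsker's theorem, this event has probability bounded below under $p^0$. By (7), the same is true under $p$.

A falling window cannot have cuts in both its first and its last third. So $T$ of its tuples lie in a single block. The sum $\sum_jn_j^2$ charges each tuple the size of its block, so each falling window contributes at least $T^2$. With probability tending to 1 there are at least $cn/T$ falling windows, and then $D_{\rm int}\ge cT$. □

When $m\ge3$, Theorem 4.1 applies to these same random tables for almost every $p^0$. Free grouping then achieves discernibility $\delta^{-1/2+o(1)}$ per tuple, while the best intervals cost $\Theta(\delta^{-2})$.

## 6. Related Work

**Block Sizes in Anonymization.** That k-anonymous blocks need never exceed $2k-1$ tuples is a basic tool in approximation algorithms such as [12]. Theoretical work on ℓ-diversity has mostly used the stricter requirement that no value has frequency above $1/\ell$ [7, 15, 16]. For that requirement, with integer ℓ, blocks of fewer than $2\ell$ tuples suffice [7, 15]. We know of no earlier bounds in terms of the slack for the entropy criterion. Dealing sorted tuples evenly among blocks is a familiar idea, and a version of it is used for t-closeness in [14].

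**Integer Points in Cones.** Diverse blocks are the nonzero integer points of a convex cone. Such a semigroup is finitely generated only when the cone it spans is rational and polyhedral [8]; see [6] for recent work on curved cones. This explains why large unsplittable blocks exist, but gives no sizes.

It also separates the two criteria of [11]. Take recursive $(c,\ell)$-diversity with rational $c$ and a non-strict inequality. It is the finite system $y_i\le c\sum_{j\notin J}y_j$, over all $i$ and all sets $J$ of $\ell-1$ values. By Gordan's lemma, its unsplittable blocks have size bounded in terms of $m$, $c$ and $\ell$.

**Diophantine Approximation and Random Walks.** Beresnevich [3] showed that rational points of denominator at most $Q$ come within $O(Q^{-2})$ of an analytic non-degenerate hypersurface. This is the scale in Theorem 4.1. Lemma 4.1 follows his approach of applying the Kleinbock–Margulis estimate [9] to boxes adapted to the hypersurface. What we add is Theorem 4.2: the points must lie on one side of the hypersurface and sum exactly to a given table, and no partition can do substantially better. The main probabilistic input to our lower bound on $A_{\rm int}$ is due to [1].

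## 7. Conclusions and Future Work

The slack of a table determines, up to the factors stated in our theorems, how small its entropy ℓ-diverse blocks can be. Under free grouping the exponent is $1$ in the worst case and $1/2$ typically. For intervals in the i.i.d. model it is $1$ for average size and $2$ for discernibility.

Several questions remain. We have not determined the worst-case average size for non-integer ℓ or for $\ell<8$, and the bounds on $A_{\rm int}$ differ by a factor $\delta^{-o(1)}$. Our metrics count tuples and ignore how similar the quasi-identifiers within a block are. It would be useful to combine the lattice construction with a distortion measure, and to extend it to the don't-care sets of [11].

## A. Proof of Lemma 4.1

A function $f$ is *$(C,\alpha)$-good* on an open subset of $\mathbb R^d$ if, for every ball $V$ in that set and every $\varepsilon>0$,

$$\operatorname{vol}\{z\in V:|f(z)|<\varepsilon\}\le C\bigl(\varepsilon/\sup\nolimits_V|f|\bigr)^\alpha\operatorname{vol}V .$$

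We use two results of Kleinbock and Margulis. The norm of an exterior product is the largest absolute value of its coordinates.

**Fact A.1** ([9, Lemma 3.1 and Proposition 3.4]). *Given finitely many real-analytic functions near a point, there are a neighborhood of the point and $C,\alpha>0$ such that all their linear combinations are $(C,\alpha)$-good on it. So is the maximum of the absolute values of finitely many such combinations.*

To obtain this form from [9], pass to a basis of the span of the functions together with the constant 1. By analyticity, such a basis is non-degenerate.

**Fact A.2** ([9, Theorem 5.2]; see also [4, Theorem 1]). *Let $V\subset\mathbb R^d$ be a ball, let $3^mV$ be its concentric dilate, let $g:3^mV\to GL_m(\mathbb R)$ be continuous, and let $0<\rho\le1/m$. Suppose that, for all linearly independent $a_1,\dots,a_r\in\mathbb Z^m$, the function*

$$z\mapsto\|g(z)a_1\wedge\dots\wedge g(z)a_r\|$$

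*is $(C,\alpha)$-good on $3^mV$ and has supremum at least $\rho$ on $V$. Then the set of $z\in V$ for which $g(z)\mathbb Z^m$ has a nonzero vector of norm less than $\varepsilon$ has volume at most $C'(\varepsilon/\rho)^\alpha\operatorname{vol}V$. Here $C'$ depends only on $C$, $d$ and $m$.*

*Proof of Lemma 4.1.* Choose an analytic chart $z\mapsto p(z)$ of $M$ around $p^0$, with $d=m-2$. We apply Fact A.2 to $g(z)=G_{p(z),\delta}$, and must check its hypotheses with constants independent of $\delta$.

**Goodness.** Each coordinate of $g(z)a_1\wedge\dots\wedge g(z)a_r$ is a linear combination of minors of $G_{p(z),1}$. Only the coefficients depend on $\delta$ and the $a_i$, and the minors are finitely many analytic functions. By Fact A.1, the required functions are $(C,\alpha)$-good on $3^mV$, for a small ball $V$ and fixed $C,\alpha$. We take $V$ small enough that $|\log(p_1/p_m)|$ is bounded below on $3^mV$, and put $U=p(V)$.

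**The supremum.** Let $\omega=a_1\wedge\dots\wedge a_r$. Its coordinates are integers, so $\|\omega\|\ge1$. If $r=m$, the norm in question is at least $|\det G_{p,\delta}|=|\log(p_1/p_m)|$, which is bounded below.

Now let $r<m$. Let $\Psi(p,\omega)$ be the largest absolute value among those coordinates of $G_{p,1}a_1\wedge\dots\wedge G_{p,1}a_r$ that do not involve the first row. Passing from $G_{p,1}$ to $G_{p,\delta}$ multiplies each of these coordinates by $1$ or by $\delta^{-1/2}\ge1$. It therefore suffices to bound $\sup_{p\in U}\Psi(p,\omega)$ from below.

The last $m-1$ rows of $G_{p,1}$ have common kernel $\mathbb Rp$. So for any nonzero real decomposable $\omega$, we have $\Psi(p,\omega)=0$ exactly when $p$ lies in the $r$-dimensional subspace represented by $\omega$.

No proper linear subspace contains $U$. Such a subspace meets $\{\sigma=1\}$ in an affine space of dimension at most $m-2$. The $(m-2)$-dimensional manifold $U$ would be open in that space, and would contain a line segment because $m\ge3$. Entropy would be constant on the segment, contradicting its strict concavity.

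Hence $\omega\mapsto\sup_{p\in U}\Psi(p,\omega)$ is positive on the compact set of real decomposable $r$-vectors of norm 1. It is lower semicontinuous, so it has a positive minimum there. By homogeneity, this minimum is also a lower bound for every integer $\omega\ne0$.

Both hypotheses of Fact A.2 thus hold uniformly in $\delta\in(0,1]$. Surface measure on $U$ is comparable to volume on $V$, and the lemma follows. □
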